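# Under Stationary Ergodic Arrivals, Asynchronous Distributed ADMM Converges on All Regularized Convex Problems Only If It Is Synchronous

Claude

*Autonomous unpublished manuscript*

**Abstract.** The synchronous alternating direction method of multipliers (ADMM) converges, with any penalty parameter, on every convex problem that has a Karush-Kuhn-Tucker (KKT) point. This paper determines when that guarantee survives asynchrony in a star network whose master holds a convex regularizer. We assume constant parameters, at least two workers, and a stationary ergodic arrival process in which every worker takes part. For the asynchronous distributed ADMM of Chang, Hong, Liao and Wang, the guarantee survives only if the process is synchronous. For every other process, including independent arrivals, and every penalty, proximal weight and under-relaxation factor, we construct a smooth and strongly convex problem on which the iterates grow exponentially with probability one. We then remove the stale information and the proximal term. The resulting randomized ADMM converges on all convex problems if and only if the past never changes the relative arrival probabilities of the workers. With one arrival per iteration, this means that the arrivals are independent and identically distributed (i.i.d.). The same criterion is exact for constant-step block-coordinate iterations of nonexpansive maps. The counterexamples depend on the parameters and on the law of the arrivals, and they use a specially designed regularizer.

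## I. Introduction

### A. Background

Consider a master and $N\ge2$ workers that jointly solve

$$\min_{x\in\mathbb R^n}\ \sum_{i=1}^N f_i(x)+h(x), \tag{1}$$

where worker $i$ holds the cost $f_i$ and the master holds the regularizer $h$. One reason for the popularity of the distributed ADMM is that, on convex problems, its penalty $\rho$ affects only the speed of convergence. No smoothness constant has to be known [3], [4].

To avoid waiting for slow workers, Chang, Hong, Liao and Wang [1] studied an asynchronous distributed ADMM (AD-ADMM). They proved convergence under bounded delays, even for non-convex costs. Their theorem requires $\rho$ to exceed the Lipschitz constant of $\nabla f_i$, and it does so in the convex case as well. The experiments in [2], however, succeed with a small $\rho$. It is therefore natural to ask for which arrival patterns the AD-ADMM keeps the guarantee of the synchronous method.

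### B. Related Works

Convergence for every penalty is known for randomized versions of ADMM in which independently selected nodes work with current data [5], [6]. Combettes and Pesquet [7] proved the corresponding result for block-coordinate iterations of nonexpansive maps. The methods in [8], [9] allow stale data, with blocks sampled independently of the delays. In the AD-ADMM each block belongs to one worker, so that independence is absent. Zhang and Kwok [10] considered this architecture, without a regularizer, under a statistical assumption on the arrivals. Removing such assumptions was one of the aims of [1].

Less is known without independence. Chow, Wu and Yin [11] treat cyclic and shuffled orders, using diminishing steps for general nonexpansive maps. Combettes and Eckstein [12] observe that block-coordinate splitting had been justified only for random selection, and they obtain deterministic guarantees with a different, projective method.

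The closest negative results known to us concern fixed update orders: the divergence of three-block ADMM [13], and of Douglas-Rachford splitting with unequal parameters [14]. For linear systems, random permutation repairs the former in expectation [15]. We know of no earlier necessary and sufficient condition on the arrival process.

### C. Contributions

We answer the question for all stationary ergodic arrival processes in which every worker takes part. Delays may be unbounded, and no mixing rate is assumed.

First, with any fixed parameters, the AD-ADMM converges on all convex problems of the form (1) exactly when it is synchronous (Theorem 1). Independence, a small delay bound, a large proximal weight and a small relaxation factor all fail to restore the guarantee.

Second, for the delay-free scheme, the exact condition is that the relative arrival probabilities do not depend on the past (Theorem 2). The same holds for general block-coordinate fixed-point iterations (Corollary 1). Sufficiency follows from the argument of [5], [7]; necessity is new. For single-block updates with constant steps, the i.i.d. assumption of those papers thus cannot be weakened within the stationary ergodic class.

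The proofs use the slow spiral of Douglas-Rachford splitting between nearly parallel subspaces [16], ideas from asynchronous agreement [17, Ch. 7], and the method of averaging [18]. The new ingredient is a convex regularizer that converts the fluctuations caused by asynchrony into a force that amplifies the spiral.

**Synopsis:** Section II describes the problem and the arrival model. Section III treats the AD-ADMM, and Section IV the delay-free scheme. Section V concludes. The lemmas are proved in the appendices.

## II. Consensus Problem and Arrival Model

### A. Consensus Problem

We call (1) a *convex problem* if $f_1,\dots,f_N,h$ are closed, proper and convex, and there is a KKT point $(x^\star,\{\lambda_i^\star\})$, that is,

$$-\lambda_i^\star\in\partial f_i(x^\star)\quad\forall i,\qquad \textstyle\sum_i\lambda_i^\star\in\partial h(x^\star).$$

The ADMM keeps a copy $x_i$ and a multiplier $\lambda_i$ for each worker, and a copy $x_0$ at the master. It *converges* if all copies tend to $x^\star$ and $\lambda_i\to\lambda_i^\star$, for some KKT point.

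### B. Arrival Model

Let $\mathcal V=\{1,\dots,N\}$, and let $\mathcal A_k\subseteq\mathcal V$ be the nonempty set of workers that arrive at iteration $k$.

**Assumption 1.** *The sequence $(\mathcal A_k)$ is stationary and ergodic, its law does not depend on the problem, and $p_i=\Pr(i\in\mathcal A_k)>0$ for all $i$.*

We extend the sequence to $k\in\mathbb Z$ and write $\mathcal F_k=\sigma(\mathcal A_j:j\le k)$. The process is *synchronous* if $\mathcal A_k=\mathcal V$ almost surely (a.s.).

Assumption 1 covers i.i.d. arrivals and arrivals driven by an irreducible finite Markov chain. It also covers periodic schedules and random reshuffling, once their phase is drawn uniformly. An almost sure statement then holds for each phase, or for each initial state of the chain.

## III. Asynchronous Distributed ADMM

### A. Algorithm Description

Algorithm 1 is written on the master's clock. The vector $\hat x_i$ is the last message sent to worker $i$, and $\mathcal B_k$ is the set of workers to which the master replies.

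> **Algorithm 1.** Choose $\rho>0$, $\gamma\ge0$, $\alpha\in(0,1]$, $x^0$ and $\{\lambda_i^0\}$. Set $x_0^0=x_i^0=\hat x_i^0=x^0$. For $k=0,1,\dots$:
>
> 1. For $i\in\mathcal A_k$, put $y_i=\alpha\hat x_i^k+(1-\alpha)x_i^k$ and
> $$x_i^{k+1}=\arg\min_x\ f_i(x)+x^T\lambda_i^k+\tfrac\rho2\|x-y_i\|^2,\qquad \lambda_i^{k+1}=\lambda_i^k+\rho(x_i^{k+1}-y_i).$$
> 2. Compute
> $$x_0^{k+1}=\arg\min_x\ h(x)-x^T\sum_i\lambda_i^{k+1}+\tfrac\rho2\sum_i\|x_i^{k+1}-x\|^2+\tfrac\gamma2\|x-x_0^k\|^2.$$
> 3. For $i\in\mathcal B_k$, put $\hat x_i^{k+1}=x_0^{k+1}$.
>
> All other variables keep their values.

By the *AD-ADMM* we mean the case $\mathcal B_k=\mathcal A_k$. For $\alpha=1$ it is Algorithm 3 of [1]. A smaller $\alpha$ damps the workers' steps, as in [19].

### B. Convergence Analysis

**Theorem 1.** *Let Assumption 1 hold, and fix $\rho>0$, $\gamma\ge0$ and $\alpha\in(0,1]$.*

*(a) If the arrivals are synchronous, the AD-ADMM converges on every convex problem.*

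*(b) Otherwise there is $\theta_0>0$, depending only on the law of the arrivals, $\alpha$ and $\gamma/\rho$, with the following property. For every $\theta\in(0,\theta_0)$ there are a problem (1) on $\mathbb R^{2N+2}$ and an initial point such that*

- *each $f_i$ is a quadratic form with Hessian eigenvalues $\rho\theta^2$, $\rho$ and $\rho\theta^{-2}$;*
- *$h$ is strongly convex and has a Lipschitz gradient;*
- *the AD-ADMM satisfies*
$$\liminf_{k\to\infty}\tfrac1k\log\|x_0^k\|>0\quad\text{a.s.} \tag{2}$$

Part (a) is classical. Part (b) is consistent with [1], because here $\rho$ is far below the Lipschitz constant $\rho\theta^{-2}$.

The penalty in part (b) is not badly chosen. It is the geometric mean of the extreme curvatures, which is the standard optimal tuning of the synchronous method [20]. More generally, fix $\alpha$, $\gamma/\rho$ and a non-synchronous law. Convergence for all costs with curvature in $[L_-,L_+]$ and all convex $h$ then requires $\rho\ge\theta_0^2L_+$ or $\rho\le\theta_0^{-2}L_-$.

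### C. Proof of Theorem 1

In this subsection $\mathcal B_k$ is either always $\mathcal A_k$ or always $\mathcal V$. Put

$$\kappa=\frac{\gamma}{N\rho+\gamma},\qquad c=\frac{1-\kappa}{N},\qquad w_i=x_i+\frac{\lambda_i}\rho .$$

The master's step is

$$x_0^{k+1}=\operatorname{prox}_{h/(N\rho+\gamma)}(q^k),\qquad q^k=\kappa x_0^k+c\sum_iw_i^{k+1}. \tag{3}$$

Suppose that $f_i$ is a diagonal quadratic form and $\lambda_i^0=-\nabla f_i(x^0)$. Then $\lambda_i=-\nabla f_i(x_i)$ at all times. In a coordinate of curvature $\rho\omega$ we have $w_i=(1-\omega)x_i$, and an arrival gives

$$w_i\leftarrow w_i+\frac{\alpha}{1+\omega}\big((1-\omega)\hat x_i-w_i\big). \tag{4}$$

The worker averages its messages when $\omega\to0$, accumulates them when $\omega\to\infty$, and contributes nothing when $\omega=1$. This leads to two linear systems with inputs.

The *free system* has scalar variables $u_i,z,\hat z_i$. One iteration performs, in order,

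$$u_i\leftarrow(1-\alpha)u_i+\alpha(\hat z_i+\tilde b_i)\ \ (i\in\mathcal A_k),\qquad z\leftarrow\kappa z+c\sum_iu_i+b,\qquad \hat z_i\leftarrow z+\hat b_i\ \ (i\in\mathcal B_k). \tag{5}$$

The *pinned system* has $u,z,\hat z\in\mathbb R^d$ with $d\ge N$. Each coordinate has one owner, and worker $i$ owns coordinate $i$. The diagonal 0/1 matrices $D_k$ and $D_k'$ select the coordinates whose owners lie in $\mathcal A_k$ and $\mathcal B_k$. The updates are

$$\begin{aligned}u^{k+1}&=u^k-\alpha D_k(\hat z^k+\tilde b^k),& q^k&=\kappa z^k+cu^{k+1},\\ z^{k+1}&=Hq^k+b^k,&\hat z^{k+1}&=\hat z^k+D_k'(z^{k+1}-\hat z^k).\end{aligned} \tag{6}$$

Let $\nu\in\mathbb R^d$ equal $N^{-1/2}$ in the first $N$ coordinates and zero elsewhere. We always require that $H$ be symmetric, that $H\nu=0$, and that its eigenvalues on $\nu^\perp$ lie in $(0,1)$. The basic example is $d=N$ and $H=\beta\Pi$, where $\Pi=I-\mathbf 1\mathbf 1^T/N$.

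Each system has a state $e$ that is fixed by every iteration with zero input. For (5) it is the all-ones vector. For (6) it is $u=\nu/c$, $z=\hat z=0$. Write $\xi$ for the state, $[\xi]$ for its distance to $\mathbb Re$, and $\mathbf b$ for all inputs together.

Fix an integer $m$ and a starting time $l$. Cut the schedule from $l$ onward into *epochs*, each a shortest interval in which every worker arrives at least $m$ times. Let $\mathrm{ep}(k)$ count the epochs completed in $[l,k)$. A system is *regular*, with constants $m$, $C\ge1$ and $\chi\in(0,1)$, if for every schedule and every $l$

$$[\xi^k]\le C\max\Big\{\chi^{\mathrm{ep}(k)}[\xi^l],\ \max_{l\le j<k}\chi^{\mathrm{ep}(k)-\mathrm{ep}(j)}\|\mathbf b^j\|\Big\}, \tag{7}$$

and, up to the end of the first epoch,

$$\|\xi^k-\xi^l\|\le C\Big([\xi^l]+\max_{l\le j<k}\|\mathbf b^j\|\Big). \tag{8}$$

Any $m$ consecutive epochs for the value $1$ contain the end of an epoch for the value $m$. Hence a regular system is also regular with $m=1$ and other constants.

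Under Assumption 1, regularity has two consequences.

*Slow coordinate.* With zero input from time $k$ on, (7) and (8) show that the state converges to $S^ke$ for a scalar $S^k$. This scalar is a uniformly bounded linear function of $\xi^k$, and $\|\xi^k-S^ke\|=O([\xi^k])$. An input $b^k$ at the master changes it by

$$S^{k+1}-S^k=(\zeta^k)^Tb^k, \tag{9}$$

where $\zeta^k$ is a bounded stationary function of $\mathcal A_k,\mathcal A_{k+1},\dots$. By (8), inputs of any kind change $S$ by $O(\max\|\mathbf b\|)$ during an epoch, however long the epoch is.

*Stationary response and drift.* Let $b$ be a bounded stationary function of the arrivals, and let the other inputs vanish. By (7), solutions started from zero at time $l\to-\infty$ converge modulo $e$ to a bounded *stationary response*. By (9) and the ergodic theorem, every solution satisfies

$$\xi^k/k\to\mathcal D(b)\,e\ \ \text{a.s.},\qquad \mathcal D(b)=\mathbb E[(\zeta^0)^Tb^0].$$

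We call $\mathcal D(b)$ the *drift*. For the pinned system, $\varphi^k$ denotes the projection of $q^k$ onto $\nu^\perp$ in the stationary response to $b\equiv\nu$.

**Lemma 1.** *(a) A regular system remains regular, with constants $(m,2C,\chi)$, if a linear feedback of norm at most $[\xi^k]/(2C)$ is added to its input. The feedback may depend on $\mathcal A_k$.*

*(b) The free system is regular, and its drift $a$ under $b\equiv1$ is positive.*

*(c) For all small $\beta>0$, the pinned system with $H=\beta\Pi$ is regular. In its stationary response to $b\equiv\mathbf 1$, the vectors $z$ and $\hat z$ are bounded uniformly in $\beta$.*

**Proof:** See Appendix A. ∎

The next lemma is the main step. It says that divergence occurs whenever an input orthogonal to $\nu$, computed from the fluctuation $\varphi$, can produce a drift along $\nu$.

**Lemma 2.** *Suppose that a pinned system is regular and that, for some smooth map $g:\nu^\perp\to\nu^\perp$,*

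$$K:=-\mathcal D(\nu)>0,\qquad \mu:=\mathcal D(g(\varphi))\ne0. \tag{10}$$

*Then, for every small $\theta>0$, there is a problem on $\mathbb R^{2d+2}$, with $f_i$ and $h$ as in Theorem 1(b), on which Algorithm 1 satisfies (2). The initial point is deterministic and has $\lambda_i^0=-\nabla f_i(x^0)$.*

**Proof:** See Appendix B. ∎

In the AD-ADMM, the reply to a worker already contains that worker's latest contribution. This correlation is enough for (10).

**Lemma 3.** *Let $\mathcal B_k=\mathcal A_k$, and suppose that the arrivals are not synchronous. Then there are arbitrarily small $\beta>0$ for which (10) holds with $H=\beta\Pi$ and $g(\varphi)=\varphi$.*

**Proof:** See Appendix C. ∎

**Proof of Theorem 1:** Lemmas 1(c), 3 and 2, with $d=N$, give part (b). Systems (5) and (6) involve $\rho$ and $\gamma$ only through $\gamma/\rho$, and the same is then true of $\theta_0$. Part (a) is proved in Appendix E. ∎

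## IV. Comparison with a Delay-Free Scheme

To separate the effect of stale messages from that of the arrival order, take $\mathcal B_k=\mathcal V$ and $\gamma=0$. Every arriving worker then uses the current $x_0$. This *delay-free scheme* is the block-coordinate Douglas-Rachford iteration that underlies [5], [7], [19].

Call the arrival process *unpredictable* if

$$\frac{\Pr(i\in\mathcal A_k\mid\mathcal F_{k-1})}{p_i}\quad\text{is a.s. the same for all } i\in\mathcal V. \tag{11}$$

If $|\mathcal A_k|=1$, both the numerators and the denominators sum to one. In that case (11) holds exactly when the arrivals are i.i.d.

**Theorem 2.** *Let Assumption 1 hold, and fix $\rho>0$ and $\alpha\in(0,1]$.*

*(a) Under (11), the delay-free scheme converges a.s. on every convex problem.*

*(b) If (11) fails, the delay-free scheme satisfies (2) for some finite-dimensional problem and initial point. The $f_i$ can be taken to be positive definite quadratic forms, and $h$ to be strongly convex with a Lipschitz gradient.*

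Part (b) has to detect dependence of any order and range. We do this by adding coordinates in which the iterates record the recent arrivals.

**Lemma 4.** *Let $\mathcal B_k=\mathcal V$ and $\gamma=0$, and suppose that (11) fails. Then some regular pinned system satisfies (10).*

**Proof:** See Appendix D. ∎

Lemmas 2 and 4 give Theorem 2(b). Part (a) and the following corollary are proved in Appendix E.

**Corollary 1.** *Let Assumption 1 hold, and fix $\eta_1,\dots,\eta_N\in(0,1)$. For a nonexpansive map $T$ on $(\mathbb R^n)^N$ with a fixed point, consider*

$$s_i^{k+1}=s_i^k+\eta_i\,1_{\{i\in\mathcal A_k\}}\,(Ts^k-s^k)_i. \tag{12}$$

*This iteration converges a.s. to a fixed point, for all $n$, $T$ and $s^0$, if and only if (11) holds. Otherwise it grows exponentially a.s. for some $n$, $T$ and $s^0$.*

In particular, no choice of constant steps makes (12) converge for all $T$ under the cyclic order, under random reshuffling, or under an irreducible Markov chain on $\mathcal V$ that is not i.i.d. Independent single arrivals separate the two schemes: the delay-free scheme always converges, while the AD-ADMM can diverge.

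## V. Concluding Remarks

For stationary ergodic arrivals and constant parameters, convergence on all convex problems requires synchrony for the AD-ADMM and unpredictability for the delay-free scheme. Each condition is also sufficient.

These are worst-case statements. The counterexamples are ill-conditioned, their growth rate may be small, and their regularizer is built for the purpose and has full domain. They do not determine the admissible processes for a prescribed regularizer, such as $h=0$ or the $\ell_1$ norm. Non-stationary schedules and time-varying parameters are also outside their scope.

## Appendix A: Proof of Lemma 1

**(a)** Let $M=\max_{l\le j\le k}\chi^{-\mathrm{ep}(j)}[\xi^j]$, and let $B$ be the corresponding weighted maximum of the external input. By (7),

$$M\le\max\{C[\xi^l],\ M/2+CB\}.$$

Hence $M\le2C\max\{[\xi^l],B\}$. Substituting this bound for the feedback in (8) gives (8) with $2C$.

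**(b)** Take $m=\lceil1/\alpha\rceil+1$. We show that $C$ and $\chi$ depend only on $N$ and $\kappa$.

First let the inputs vanish. Every update is then a convex combination. Normalize the variables to lie in $[0,1]$ at the start of an epoch. Take the shortest final segment of the epoch in which everyone still arrives at least $m$ times. Some worker $j$ arrives at the first iteration of this segment, and exactly $m$ times in it. By symmetry, assume $u_j\ge1/2$ after that first arrival.

From then on $\hat z_j\ge cu_j$, so each further arrival multiplies $u_j$ by at least $1-\alpha+\alpha c\ge c^\alpha$. Since $\alpha(m-1)\le2$, we have $u_j\ge c^2/2$ and $z\ge c^3/2$ throughout the segment. Every worker uses such a value of $z$ in its last $m-1$ arrivals. At the end, all variables are therefore at least

$$\big(1-(1-\alpha)^{m-1}\big)c^3/2\ge c^3/4.$$

So the range of the variables never grows, and each epoch shrinks it by the factor $1-c^3/4$.

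Next start from zero, with all inputs of absolute value at most one. Some worker $j$ arrives at most $m$ times in the first epoch. Let $U$ and $Z$ be the running maxima of $u_j$ and $z$. All variables are at most $Z+2$, and each new $z$ is at most $(1-c)Z+cU+3$. By induction, $Z\le U+3/c$. An arrival of $j$ thus raises $U$ by at most $5\alpha/c$. As $\alpha m\le3$, all variables stay below $20/c$, and by symmetry above $-20/c$.

These two bounds give (8). Superposing the inputs of successive epochs gives (7), with $\chi=(1-c^3/4)^{1/2}$.

Under $b\equiv1$, the smallest variable rises by at least $1-(1-\alpha)^{m-1}\ge1/2$ in each epoch. Epochs have positive frequency by the ergodic theorem, so $a>0$.

**(c)** Put $\sigma=\beta c$, $t=z/\sigma-\Pi u$ and $\hat u=u-\hat z/\sigma$. Let $\bar u$ be the mean of the entries of $u$. Then (6) becomes

$$\begin{aligned}u_i^{k+1}&=(1-\alpha\sigma)u_i^k+\alpha\sigma(\hat u_i^k-\tilde b_i^k/\sigma)&&(i\in\mathcal A_k),\\ t^{k+1}&=\beta\kappa\Pi(u^k+t^k)+b^k/\sigma,\\ \hat u_i^{k+1}&=\bar u^{k+1}-t_i^{k+1}&&(i\in\mathcal B_k).\end{aligned}$$

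Without the term $\beta\kappa\Pi(u^k+t^k)$, this is (5) with $(\alpha,\kappa)$ replaced by $(\alpha\sigma,0)$, together with a vector $t$ that stores the last input. By the proof of (b), it is regular for the input $\mathbf b/\sigma$, with $C$ and $\chi$ independent of $\beta$. For small $\beta$, part (a) restores the omitted term.

Under $b\equiv\mathbf 1$ we get $[\xi]=O(1/\sigma)$ in these variables. Hence $z=\sigma(\Pi u+t)$ and $\hat z=\sigma(u-\hat u)$ are $O(1)$. ∎

## Appendix B: Proof of Lemma 2

We first record an averaging bound. Let $\varrho^k$ be a bounded stationary function of the arrivals with mean zero. Let $Z^k$ be any random sequence with $|Z^k|\le1$ and $|Z^{k+1}-Z^k|\le\theta$. Then a.s.

$$\limsup_{t\to\infty}\Big|\frac1t\sum_{k<t}\varrho^kZ^k\Big|\le\inf_{L\ge1}\Big(\mathbb E\Big|\frac1L\sum_{j<L}\varrho^j\Big|+L\theta\|\varrho\|_\infty\Big). \tag{13}$$

To see this, replace $\varrho^kZ^k$ by $L^{-1}\sum_{j<L}\varrho^{k+j}Z^{k+j}$, which changes the sum by $O(L)$. Then replace $Z^{k+j}$ by $Z^k$ and apply the ergodic theorem. The right side of (13) tends to zero with $\theta$.

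Replacing $g$ by $-g$ if necessary, assume $\mu>0$. We use two small parameters, $\varepsilon$ and $\theta$. The constants below depend on neither.

**Step 1: a conserved quantity.** For $S=(X,Y)\in\mathbb R^2\times\mathbb R^2$, consider the vector field $F_0(S)=(aY,-KX)$. All its orbits have period $t_*=2\pi/\sqrt{aK}$. Let $J$ be the rotation of $\mathbb R^2$ by a right angle, and put

$$V=K\|X\|^2+a\|Y\|^2+\sqrt{aK}\,Y^TJX,\qquad \Lambda=(\nabla_YV)^TJX=2aY^TJX+\sqrt{aK}\|X\|^2.$$

The form $V$ is positive definite. Both $V$ and $Y^TJX$ are constant along orbits.

The function $\Lambda$ cannot vanish on an arc of a nonzero orbit. If it did, it would vanish on the whole orbit by analyticity, and $\|X\|$ would be constant. Then $X\perp Y$ and $K\|X\|^2=a\|Y\|^2$. This gives $|2aY^TJX|=2\sqrt{aK}\|X\|^2$, which contradicts $\Lambda=0$.

Choose a smooth function $\iota_1\ge0$ on $\mathbb R^4\setminus\{0\}$, homogeneous of degree zero, that vanishes near $\{X=0\}$ and is positive where $K\|X\|^2\ge a\|Y\|^2$. Every nonzero orbit meets the latter set. Put

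$$\Theta=\iota_1\Lambda/V,\qquad F_1=(0,\mu\Theta JX),\qquad P=(\nabla\log V)^TF_1=\mu\iota_1\Lambda^2/V^2\ge0.$$

The average $\bar P$ of $P$ over each nonzero orbit is positive. By homogeneity and compactness, $\bar P\ge c_0>0$.

Define $W(S)=t_*^{-1}\int_0^{t_*}t\,P(\exp(tF_0)S)\,dt$. Integration by parts gives $(\nabla W)^TF_0=P-\bar P$. Hence $U=\log V-\varepsilon W$ satisfies

$$(\nabla U)^T(F_0+\varepsilon F_1)\ge c_0\varepsilon-O(\varepsilon^2),\qquad U=2\log\|S\|+O(1). \tag{14}$$

**Step 2: the problem.** Write a point of $\mathbb R^{2d+2}$ as $(X,Q)$, with $X\in\mathbb R^2$ and $Q\in\mathbb R^{d\times2}$. Decompose $Q=\nu Y^T+\Phi$ with $\nu^T\Phi=0$, and let $S=(X,Y)$.

Let $f_i$ be the diagonal quadratic form with curvature $\rho\theta^2$ on $X$, curvature $\rho\theta^{-2}$ on the rows of $Q$ owned by $i$, and curvature $\rho$ on the other rows.

Let $\iota_2$ be smooth, compactly supported, and equal to one on the ball of radius $\|\varphi\|_\infty+1$. Define

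$$G(S,\Phi)=\Theta(S)\ \iota_2\Big(\frac{\Phi}{\|X\|}\Big)\ g\Big(\frac{\Phi X}{\|X\|^2}\Big)^{T}\Phi JX,$$

with $G=0$ when $X=0$. This function is homogeneous of degree two and smooth away from the origin. It is supported in a cone $\|S\|+\|\Phi\|\le C\|X\|$. So $\nabla G$ is Lipschitz, with some constant $C_G$, and $\nabla G=O(\|X\|)$.

At $\Phi=\varphi^kX^T$ the factor $\Phi JX$ vanishes, and therefore

$$\nabla_\Phi G(S,\varphi^kX^T)=\Theta(S)\,g(\varphi^k)(JX)^T. \tag{15}$$

Now put

$$\psi=(\tfrac12-\theta^2)\|X\|^2+\theta X^TY+\theta^2\|Y\|^2+\tfrac12\langle\Phi,H\Phi\rangle+\varepsilon\theta^2G(S,\Phi/\theta).$$

The Hessian of the first three terms consists of two $2\times2$ blocks with trace $1$ and determinant $\theta^2-4\theta^4$. For small $\theta$, its eigenvalues lie in $[\theta^2/2,1-\theta^2/2]$. The second derivative of the last term in a direction $(\dot S,\dot\Phi)$ is at most $\varepsilon C_G(\theta^2\|\dot S\|^2+\|\dot\Phi\|^2)$ in absolute value.

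For small $\varepsilon$ and $\theta$, the function $\psi$ is thus $\theta^2/4$-strongly convex and has a $(1-\theta^2/4)$-Lipschitz gradient. Let $\psi^*$ be its convex conjugate, and set

$$h=(N\rho+\gamma)\big(\psi^*-\tfrac12\|\cdot\|^2\big).$$

Then $h$ is strongly convex with a Lipschitz gradient, and the proximal map in (3) is $(\nabla\psi^*)^{-1}=\nabla\psi$. We start from $x^0=(X^0,0)$ with $X^0\ne0$, and $\lambda_i^0=-\nabla f_i(x^0)$.

**Step 3: reduction to the slow coordinates.** By (3) and (4), the algorithm runs two copies of the free system, one for each entry of $X$, and two copies of the pinned system, one for each column of $Q$. Their inputs at the master are, respectively,

$$\theta Y\qquad\text{and}\qquad\theta\nu X^T+\varepsilon\theta\,\nabla_\Phi G(S,\Phi/\theta), \tag{16}$$

evaluated at $q^k$. There are further inputs of size $O(\theta^2\|\xi^k\|)$ at the master and at the workers. Here $\xi^k$ is the joint state.

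Let $S^k=(X_k,Y_k)\in\mathbb R^4$ collect the four slow coordinates. Count epochs from time zero with $m=1$. We claim that, for small $\theta$ and all $0\le j\le k$,

$$[\xi^k]\le C\theta\|S^k\|,\qquad\|S^j-S^k\|\le\Big(\exp\big(C\theta(\mathrm{ep}(k)-\mathrm{ep}(j)+1)\big)-1\Big)\|S^k\|. \tag{17}$$

Initially $S^0\ne0$ and $[\xi^0]=O(\theta^2)\|S^0\|$. Suppose that $[\xi^j]\le\|S^j\|$ for $j<k$. Then the input at each such time is $O(\theta\|S^j\|)$. Within an epoch, $S$ therefore changes by a relative amount $O(\theta)$, which gives the second inequality. Inserting it in (7) gives the first, provided that $\exp(C\theta)\le\chi^{-1/2}$. Taking $C\theta\le1$ closes the induction.

By (17), the $(X,Y)$-part of $q^k$ is $S^k+O(\theta\|S^k\|)$. To find its $\Phi$-part, fix $k$ and subtract from the pinned copies their stationary response to the constant input $\theta\nu X_k^T$. The remaining input at time $j$ is

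$$O\big(\theta\|S^j-S^k\|+\theta(\varepsilon+\theta)\|S^j\|\big).$$

The initial difference, modulo the fixed states, is $O(\theta\|S^0\|+\theta\|S^k\|)$. So (7) and (17) yield

$$\Phi^k/\theta=\varphi^kX_k^T+O\big(\varepsilon+\theta+\chi^{\mathrm{ep}(k)/2}\big)\|S^k\|.$$

Combining this with (9), (15), (16) and the Lipschitz continuity of $\nabla G$, we obtain

$$S^{k+1}=S^k+\theta F^k(S^k)+\theta\,O\big(\varepsilon^2+\theta+\chi^{\mathrm{ep}(k)/2}\big)\|S^k\|, \tag{18}$$

where

$$F^k(S)=\Big(\zeta_0^kY,\ \ (\nu^T\zeta^k)X+\varepsilon\big(g(\varphi^k)^T\zeta^k\big)\Theta(S)JX\Big).$$

Here $\zeta_0^k$ and $\zeta^k$ are the coefficients in (9) for the free and pinned systems.

**Step 4: growth.** The three random coefficients of $F^k$ are bounded and stationary, with means $a$, $-K$ and $\mu$. Their law does not depend on $\varepsilon$ or $\theta$. Thus $\mathbb EF^k=F_0+\varepsilon F_1$.

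The quantity $(\nabla U)^T(F^k-\mathbb EF^k)$, evaluated at $S^k$, is a sum of three terms. Each is a centered coefficient times a smooth function of $S^k/\|S^k\|$, and that function changes by $O(\theta)$ per iteration. By (13), the long-run average of these terms is at most $o_\theta(1)$ in absolute value, with a deterministic bound.

Expanding $U$ along (18), and using (14) and $\mathrm{ep}(k)\to\infty$, gives

$$\liminf_{k\to\infty}\frac{U(S^k)}k\ge\theta\big(c_0\varepsilon-O(\varepsilon^2)-o_\theta(1)\big)\quad\text{a.s.}$$

Fix a small $\varepsilon$. The right side is then positive for every small $\theta$. Finally,

$$\|x_0^{k+1}\|=\|\nabla\psi(q^k)\|\ge\theta^2\|q^k\|/4\ge\theta^2\|S^k\|/8,$$

which proves (2). ∎

## Appendix C: Proof of Lemma 3

Put $\sigma=\beta c$ and consider the stationary response to $b\equiv\mathbf 1$. Write $r^k=z^{k+1}$ and $v^k=u^k-\alpha\hat z^k$. Since $D_k'=D_k$, (6) gives

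$$v^{k+1}=v^k-\alpha D_kr^k,\qquad r^k=\mathbf 1+\beta\kappa\Pi r^{k-1}+\sigma\Pi u^{k+1}.$$

By Lemma 1(c), $r$ and $\hat z$ are $O(1)$ as $\beta\to0$. Differencing the second equation, and substituting the result back, gives

$$r^k-r^{k-1}=O(\beta),\qquad(1-\beta\kappa)\Pi r^k=\sigma\Pi u^{k+1}+O(\beta^2). \tag{19}$$

From now on $D=D_k$ and $r=r^k$. Since $\Pi v$ is stationary, $\mathbb E[Dr]=\bar r\,\mathbf 1$ for a scalar $\bar r=\bar r(\beta)$. Each $u_i$ drifts by $-\alpha\bar r$ per iteration, so $K=\alpha c\bar r$. We show that $\bar r$ is not constant in $\beta$.

Stationarity of $\|\Pi v\|^2$ gives $2\,\mathbb E\langle\Pi v^{k+1},Dr\rangle=-\alpha\,\mathbb E\|\Pi Dr\|^2$. Substitute $u^{k+1}=v^{k+1}+\alpha\hat z^{k+1}$ in (19) to get

$$\mathbb E\langle\Pi r,Dr\rangle=-\alpha\sigma\Gamma+O(\beta^2),\qquad\Gamma=\tfrac12\mathbb E\|\Pi Dr\|^2-\mathbb E\langle\hat z^{k+1},\Pi Dr\rangle.$$

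Let $r^\circ=(\bar r/p_i)_i$. Compute $\mathbb E\langle r,Dr\rangle$ in two ways, from $r=\mathbf 1+\Pi r$ and from $r=r^\circ+(r-r^\circ)$. Since $\mathbb E[D(r-r^\circ)]=0$, the result is

$$\bar r\Big(N-\bar r\sum_ip_i^{-1}\Big)=\mathbb E\|D(r-r^\circ)\|^2+\alpha\sigma\Gamma+O(\beta^2). \tag{20}$$

Now let $\beta\to0$. By (19), we may apply (13) to $1_{\{i\in\mathcal A_k\}}-p_i$ and the stationary sequence $r_i^k$. This gives $\bar r=p_i\mathbb Er_i+o(1)$. As $\sum_ir_i=N$,

$$\bar r\to\bar r_0:=N\Big/\sum_ip_i^{-1}>0.$$

Then (20) gives $\mathbb E\|D(r-r^\circ)\|^2\to0$. Applying (13) to $(r_i-r_i^\circ)^2$ gives $\mathbb E\|r-r^\circ\|^2\to0$.

The difference $\hat z_i^{k+1}-r_i^k$ is bounded, and it is at most $O(\beta)$ times the time since worker $i$ last arrived. By dominated convergence, $\mathbb E\|\hat z^{k+1}-r^\circ\|^2\to0$ too. Because $\mathbb E[\Pi Dr]=0$, we conclude that

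$$\Gamma\to\tfrac12\bar r_0^2\ \mathbb E\big\|\Pi D(1/p_i)_i\big\|^2.$$

This limit is positive. Indeed, whenever $\mathcal A_k\ne\mathcal V$, the vector $D(1/p_i)_i$ has both zero and nonzero entries.

So the right side of (20) is positive for small $\beta$, and $0<\bar r(\beta)<\bar r_0$. Since $\bar r(\beta)\to\bar r_0$, the function $K(\beta)$ is positive near zero and is not constant on any interval $(0,\beta_0)$.

Finally, the system with parameter $\beta'$ is the system with parameter $\beta$ under the feedback $(\beta'-\beta)\Pi q^k$. By Lemma 1(a) and (7), $\varphi_{\beta'}=\varphi_\beta+O(|\beta'-\beta|)$. Hence

$$-K(\beta')=\mathcal D_\beta\big(\nu+(\beta'-\beta)\varphi_{\beta'}\big)=-K(\beta)+(\beta'-\beta)\mathcal D_\beta(\varphi_\beta)+O(|\beta'-\beta|^2).$$

Thus $K'(\beta)=-\mathcal D_\beta(\varphi_\beta)$. This derivative must be nonzero for arbitrarily small $\beta$. ∎

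## Appendix D: Proof of Lemma 4

Start with $d=N$ and $H=\beta\Pi$ for a small fixed $\beta$, and put $\sigma=\beta c$. Here $\hat z=z$ and $\kappa=0$.

**Step 1: $\mathbb E[\Pi\zeta^k\mid\mathcal F_k]$ is not identically zero.** Without input, $u^{k+1}=(I-\alpha\sigma D_k\Pi)u^k$. The entries of $u$ tend to a common value $(\pi^k)^Tu^k$, where $\pi^k$ is bounded and stationary, and

$$\pi^k=\pi^{k+1}-\alpha\sigma\Pi D_k\pi^{k+1},\qquad\mathbf 1^T\pi^k=1.$$

An input $b^{k-1}$ changes $u^{k+1}$ by $-\alpha D_kb^{k-1}$. So $\zeta^{k-1}$ is a fixed nonzero multiple of $D_k\pi^{k+1}$.

Suppose that $\mathbb E[\Pi D_k\pi^{k+1}\mid\mathcal F_{k-1}]=0$. Then $\bar\pi^k=\mathbb E[\pi^k\mid\mathcal F_{k-1}]$ is a bounded stationary martingale. Its second moment is constant, so its increments vanish. By ergodicity it equals a constant vector $\bar\pi$.

Conditioning first on $\mathcal F_k$ now gives $\Pi\,\mathbb E[D_k\mid\mathcal F_{k-1}]\,\bar\pi=0$. Taking expectations shows that $\bar\pi_i$ is a nonzero constant times $1/p_i$. This is (11), contrary to the hypothesis.

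**Step 2: linear filters reveal the past.** In this appendix let $r^k=z^k$ be the stationary response to $b\equiv\mathbf 1$. Then

$$r^k=\mathbf 1+\sigma\Pi u^k,\qquad r^{k+1}=\big(I-\alpha\sigma D_k+\tfrac{\alpha\sigma}N\mathbf 1\mathbf 1^TD_k\big)r^k.$$

This matrix is nonnegative with a positive diagonal. Starting from $r=\mathbf 1$ in the remote past shows that $r^k\ge0$, and we have $\mathbf 1^Tr^k=N$. Positive entries stay positive. Once a worker with a positive entry arrives, all entries are positive. By stationarity, $r^k>0$ a.s. In particular $K>0$, and the mean $\bar u^k$ decreases strictly at every iteration.

A *signal* is a bounded stationary scalar sequence $y^k$ that is $\mathcal F_{k-1}$-measurable. Let $t_0>t_1>\cdots$ be the arrival times of worker $j$ before time $k$. For rational $\eta\in(0,\alpha c)$, define

$$(L_{j,\eta}y)^k=\sum_{l\ge0}(1-\eta)^ly^{t_l},\qquad(R_jy)^k=y^{t_0}.$$

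A *chain signal* of depth $l$ is obtained from some $r_i-1$ by applying $l$ filters $L_{j,\eta}$. Let $\mathcal Y$ be the closed span, in the essential supremum norm, of the constants and the chain signals. Each $L_{j,\eta}$ preserves $\mathcal Y$.

The sequences $((1-\eta)^l)_{l\ge0}$ span a dense subspace of $\ell^1$. Indeed, a bounded sequence that annihilates them defines a power series whose zeros accumulate inside the unit disc. Hence each $R_j$ also preserves $\mathcal Y$.

Let $\mathcal G_k$ be the completed $\sigma$-field generated by the chain signals at time $k$. Since $u_j^k=u_j^{t_0}-\alpha r_j^{t_0}$,

$$\bar u^{t_0}-\bar u^k=(r_j^k-r_j^{t_0})/\sigma+\alpha r_j^{t_0}.$$

The right side is a signal in $\mathcal Y$. As $\bar u$ is strictly decreasing, $\mathcal A_{k-1}$ is exactly the set of workers $j$ that minimize it. So $\mathcal A_{k-1}$ is $\mathcal G_k$-measurable.

For $j\in\mathcal A_{k-1}$ we have $y^{k-1}=(R_jy)^k$, and so $\mathcal G_{k-1}\subseteq\mathcal G_k$. Therefore $\mathcal G_k=\mathcal F_{k-1}$ up to null sets.

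By Step 1 and martingale convergence, there is a finite vector $\mathbf y$ of chain signals with $\mathbb E[\Pi\zeta^k\mid\mathbf y^{k+1}]\not\equiv0$. Since $\mathbf y$ is bounded, some polynomial map $g_0$ with values in $\mathbf 1^\perp$ satisfies

$$\mathbb E\big[(\zeta^k)^Tg_0(\mathbf y^{k+1})\big]\ne0. \tag{21}$$

Enlarge $\mathbf y$ so that, with each $y=L_{j,\eta}y'$, it contains the parent $y'$.

**Step 3: realizing the filters.** For each $y=L_{j,\eta}y'$ in $\mathbf y$, add a coordinate owned by $j$, with unit vector $e_y$. Give it the diagonal entry $\eta/(\alpha c)$ in $H$, and call the resulting matrix $H_0$.

An arrival of $j$ multiplies the new variable $u_y$ by $1-\eta$ and adds a bounded multiple of the last two inputs. The new coordinates therefore satisfy (7) and (8) with fixed state zero, and the enlarged system is regular.

For a parent $y'=r_i-1$, let $e_{y'}$ be the $i$th column of $\Pi$, padded with zeros. Set

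$$H_\delta=H_0+\delta\sum_y\big(e_ye_{y'}^T+e_{y'}e_y^T\big).$$

Then $H_\delta\nu=0$. For small $\delta$, the spectral requirement holds, and the system is regular by Lemma 1(a). An arrival of the owner of $y$ now gives

$$u_y\leftarrow(1-\eta)u_y-\alpha c\delta\Big(e_{y'}^Tu+\sum_{y''\text{ a child of }y}u_{y''}\Big).$$

By (7), the stationary response to $b\equiv\nu$ is a Neumann series in $\delta$ that converges in the essential supremum norm. Each power of $\delta$ passes a signal across one link. At depth $l\ge1$ we thus have $u_y=c_y\delta^ly+O(\delta^{l+1})$, with a constant $c_y\ne0$. The signals of depth zero are recovered from the first $N$ coordinates up to $O(\delta)$.

Since $q^k=cu^{k+1}$, there are linear maps $M_\delta$ with $M_\delta\varphi_\delta^k\to\mathbf y^{k+1}$ uniformly as $\delta\to0$.

A bounded input $b$ to the system with $H_\delta$ acts as an input $b+O(\delta)$ to the system with $H_0$. The drift of the latter is that of its first $N$ coordinates. Hence $K_\delta\to K>0$, and $\mathcal D_\delta(g_0(M_\delta\varphi_\delta))$ tends to the nonzero number (21). For small $\delta>0$, condition (10) holds with $g=g_0\circ M_\delta$, padded with zeros. ∎

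## Appendix E: Proofs of Theorem 1(a), Theorem 2(a) and Corollary 1

The convergence arguments are standard [4], [5], [7]; we give them to cover our parameters and condition (11). Put $s_i=x_i-\lambda_i/\rho$. An arrival changes $s_i$ by $\alpha(\hat x_i-x_i)$. After the first arrival of worker $i$, we have $x_i=\operatorname{prox}_{f_i/\rho}(s_i)$.

**Theorem 1(a).** For $k\ge1$, the optimality conditions give $-\lambda_i^k\in\partial f_i(x_i^k)$ and

$$\sum_i\lambda_i^k+\rho\sum_i(x_i^k-x_0^k)-\gamma(x_0^k-x_0^{k-1})\in\partial h(x_0^k).$$

Adding the monotonicity inequalities against a KKT point yields

$$\rho\sum_i\langle s_i^k-s_i^\star,x_0^k-x_i^k\rangle\le-\rho\sum_i\|x_i^k-x_0^k\|^2-\gamma\langle x_0^k-x^\star,x_0^k-x_0^{k-1}\rangle.$$

So $\rho\|s^k-s^\star\|^2+\alpha\gamma\|x_0^{k-1}-x^\star\|^2$ decreases at iteration $k$ by at least

$$\rho\alpha(2-\alpha)\sum_i\|x_i^k-x_0^k\|^2+\alpha\gamma\|x_0^k-x_0^{k-1}\|^2.$$

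The iterates are bounded, and every cluster point is a KKT point. Applying the decrease to one cluster point proves convergence.

**Sufficiency in Corollary 1.** Let $c_k$ be the common ratio in (11). Since $\mathcal A_k\ne\emptyset$, we have $c_k\ge1/N$. For a fixed point $s^\star$, put $W_k=\sum_i\|s_i^k-s_i^\star\|^2/(p_i\eta_i)$. Nonexpansiveness gives $2\langle s-s^\star,s-Ts\rangle\ge\|s-Ts\|^2$, and so

$$\mathbb E[W_{k+1}\mid\mathcal F_{k-1}]\le W_k-c_k\sum_i(1-\eta_i)\|(s^k-Ts^k)_i\|^2.$$

Thus a.s. $s^k-Ts^k\to0$ and $W_k$ converges. The latter holds simultaneously for a countable dense set of fixed points, and hence for all of them. The sequence $s^k$ is bounded and its cluster points are fixed points, so it converges.

**Theorem 2(a).** Once every worker has arrived, the delay-free scheme is (12) with $\eta_i=\alpha/2$ and

$$T=(2\operatorname{prox}_{\tilde h/\rho}-I)(2\operatorname{prox}_{f/\rho}-I).$$

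Here $f(s)=\sum_if_i(s_i)$, while $\tilde h(s)$ equals $h(s_1)$ if all blocks agree and $+\infty$ otherwise. This map is nonexpansive. Its fixed points are the vectors $(x^\star-\lambda_i^\star/\rho)_i$ given by KKT points. Apply the preceding argument from the first time at which everyone has arrived.

**Necessity in Corollary 1.** Take the problem of Theorem 2(b) with $\alpha=\min_i\eta_i$, and the map $T$ above. Its initialization gives $s^1=s^0$. From time one on, $s^k$ follows (12) with all steps equal to $\alpha/2$. It grows exponentially, because $x_0^k$ is a Lipschitz function of $s^k$.

Let $E=\operatorname{diag}(\eta_iI)$ and

$$T'=I-\tfrac\alpha2E^{-1/2}(I-T)E^{-1/2}.$$

The map $I-T$ is $\tfrac12$-cocoercive, so $I-T'$ is $1$-cocoercive. Hence $T'$ is nonexpansive, and it fixes the origin. The sequence $E^{1/2}s^k$ follows (12) for $T'$ with the steps $\eta_i$. Stationarity allows the time origin to be shifted by one. ∎
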